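# ON THE DEPENDENCE OF THE PROXIMAL GRADIENT METHOD ON ITS STEP SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex composite problem may have many solutions. When the step sizes of the proximal gradient method can be chosen freely from an interval, the solution it returns depends on that choice. We measure this dependence against the subgradient flow, which involves no step size. If all step sizes are at most $\lambda_{\max}\leqslant 1/L$, the iterates stay within $\frac12\lambda_{\max}s_0$ of the flow for all time, where $s_0$ is the norm of the smallest subgradient at the initial point. The constant $\frac12$ is optimal, even for limit points in the plane. For the proximal point method it replaces the constant $1/\sqrt2$ of the classical error estimate for the implicit Euler scheme. For $1/L<\lambda_{\max}\leqslant 2/L$ the best constant exceeds $\frac12$ but stays below an absolute bound, and beyond $2/L$ it is infinite. The analysis is then applied to an adaptive step size rule.

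*2020 Mathematics Subject Classification.* Primary: 90C25. Secondary: 65K05, 47J35.

*Key words and phrases.* proximal gradient method, variable step size, subgradient flow, implicit Euler scheme, optimal error constant.

## 1. INTRODUCTION

Many estimation problems take the composite form

$$\min_{x\in\mathbb R^d}\ F(x)\equiv f(x)+g(x),\tag{1.1}$$

where $f$ is convex with an $L$-Lipschitz gradient and $g$ is proper, closed and convex. Their solutions are often not unique, as happens in overparametrized models or in LASSO regression with collinear features. The solver then decides which solution is reported.

Nikolovski and Stojkovska [11] study the proximal gradient method for (1.1) when each step size $\lambda_k$ is an arbitrary point of an interval $[\lambda_{\min},\lambda_{\max}]\subset(0,2/L)$. They show that the objective values converge at the rate $\mathcal O(1/k)$ for every selection. The iterates also converge to a solution [5]. We ask a question on which these results are silent: *how far can the selection of the step sizes move the solution that is found?* The natural reference is the subgradient flow $u$ started at the same point $x_0$. We therefore compare $x_k$ with $u(t_k)$, where $t_k=\lambda_0+\dots+\lambda_{k-1}$, and we need a bound that survives the limit $k\to\infty$.

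Comparisons of this type have a long history. Kobayashi's inequality [9], and its forward–backward version due to Contreras and Peypouquet [6], bound the distance by a multiple of $(\sum_{i<k}\lambda_i^2)^{1/2}$. This tends to infinity when $\lambda_{\min}>0$. The estimates for the implicit–explicit Euler scheme in [8], and for gradient descent on convex functions in [7], also deteriorate with the time horizon. The closest results concern the case $f=0$, where the method is the implicit Euler scheme. There Rulla [14] and Savaré [15] obtained errors of first order in the step size. Nochetto, Savaré and Verdi [13] proved the bound $\lambda_{\max}s_0/\sqrt2$ for variable steps and all times, where $s_0=\operatorname{dist}(0,\partial F(x_0))$; see also [1, Theorem 4.0.4]. To our knowledge, the optimal constant has not been determined even for $f=0$, and no bound uniform in time is available that stays finite as $\lambda_{\max}$ reaches $2/L$.

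Let $K(h)$ be the smallest constant such that

$$\|x_k-u(t_k)\|\leqslant K(h)\,\lambda_{\max}s_0\qquad\text{for all }k$$

holds in every dimension, for every problem (1.1) and every run with $\lambda_{\max}L=h$. We prove that

$$
\begin{aligned}
&K(h)=\tfrac12 &&\text{for }0<h\leqslant1,\\
&\tfrac12<K(h)\leqslant\min\Big\{C,\ \frac1{2\sqrt{2-h}}\Big\}&&\text{for }1<h\leqslant2,\\
&K(h)=\infty&&\text{for }h>2,
\end{aligned}\tag{1.2}
$$

where $C$ is an absolute constant and the minimum means $C$ at $h=2$. All the lower bounds come from the limits of convergent runs in the plane. Hence (1.2) also describes how far the step sizes can move the solution.

Section 2 recalls the facts about the flow that we use. Section 3 proves the upper bounds in (1.2). Section 4 proves the lower bounds and then treats the adaptive rule of [11, 12]. Section 5 states what remains open.

## 2. PRELIMINARIES: THE SUBGRADIENT FLOW

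The following assumption is in force throughout.

**Assumption 2.1:** In problem (1.1):

(i) $f:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth, that is, $\nabla f$ is $L$-Lipschitz;

(ii) $g:\mathbb R^d\to(-\infty,+\infty]$ is proper, closed and convex;

(iii) $F$ has a minimizer $x^*$, and the initial point satisfies $\partial g(x_0)\neq\emptyset$.

The last condition says that $s_0$ is finite. It is automatic when $g$ is real-valued.

**Definition 2.1.** *For a proper closed convex function $\psi$, the **Moreau envelope** is*

$$M_\psi(z)=\min_x\big\{\psi(x)+\tfrac12\|x-z\|^2\big\},$$

*and $\operatorname{prox}_\psi(z)$ is the point at which the minimum is attained.*

The map $\operatorname{prox}_\psi$ is nonexpansive. The function $M_\psi$ is convex and $1$-smooth, and $\nabla M_\psi(z)=p$ if and only if $p\in\partial\psi(z-p)$; see [2]. The method under study is Algorithm 2 of [11], run indefinitely.

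> **Algorithm 1** Proximal gradient method with freely selected step sizes
>
> **input:** $x_0$, $\ 0<\lambda_{\min}<\lambda_{\max}$
> **for** $k=0,1,2,\dots$ **do**
> &emsp;**choose** any $\lambda_k\in[\lambda_{\min},\lambda_{\max}]$
> &emsp;$x_{k+1}=\operatorname{prox}_{\lambda_kg}(x_k-\lambda_k\nabla f(x_k))$

Each iteration can be written as

$$x_{k+1}=x_k-\lambda_k(\hat a+\hat b),\qquad \hat a=\nabla f(x_k),\quad \hat b\in\partial g(x_{k+1}).\tag{2.1}$$

We rely on two standard propositions.

**Proposition 2.1.** [10, Theorem 2.1.5] *If $f$ is convex and $L$-smooth, then for all $x,y$:*

$$f(y)\geqslant f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{2L}\|\nabla f(y)-\nabla f(x)\|^2.\tag{2.2}$$

*In particular, $\nabla f$ is cocoercive: $\langle\nabla f(x)-\nabla f(y),x-y\rangle\geqslant\frac1L\|\nabla f(x)-\nabla f(y)\|^2$.*

**Proposition 2.2.** [3, Theorems 3.1 and 3.2], [4] *There is a unique Lipschitz curve $u:[0,\infty)\to\mathbb R^d$, the **subgradient flow**, with $u(0)=x_0$ and $u'\in-\partial F(u)$ almost everywhere. Moreover:*

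(i) *at every $t$, the right derivative of $u$ is $-p(t)$, where $p(t)$ is the element of least norm in $\partial F(u(t))$;*

(ii) *the speed $\sigma(t)=\|p(t)\|$ is nonincreasing, and $F(u(t))=F(x_0)-\int_0^t\sigma^2$;*

(iii) *the distance between two flows with different initial points is nonincreasing;*

(iv) *$u(t)$ converges to a minimizer $u_\infty$ of $F$.*

Note that $\sigma(0)=s_0$. For comparison we record the classical estimate, which is not used below.

**Theorem 1.** [13] *If $f=0$, then the iterates of Algorithm 1 satisfy $\|x_k-u(t_k)\|\leqslant\lambda_{\max}s_0/\sqrt2$ for all $k$.*

Replacing $(f,g,\lambda_k)$ by $(f/L,g/L,L\lambda_k)$ changes none of $x_k$, $u(t_k)$ and $\lambda_i\sigma(t_k)$. **In all proofs we therefore take $L=1$.**

## 3. DISTANCE TO THE FLOW WITH VARIABLE STEP SIZES

We split the velocity of the flow in the same way as the step (2.1):

$$a(t)=\nabla f(u(t)),\qquad b(t)=p(t)-a(t)\in\partial g(u(t)).$$

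By Proposition 2.2(ii) and the chain rule for $f$, the functions $f\circ u$ and $g\circ u$ are locally Lipschitz, with derivatives $-\langle a,p\rangle$ and $-\langle b,p\rangle$ almost everywhere. The first lemma shows that $a$ can change only if the flow slows down.

**Lemma 1.** *Let $L=1$. For $0\leqslant t<t'$,*

$$\|a(t')-a(t)\|^2\leqslant\tfrac12(t'-t)\big(\sigma(t)^2-\sigma(t')^2\big).$$

*Proof.* Let $\varepsilon>0$. Cocoercivity of $\nabla f$ and monotonicity of $\partial g$ give

$$\frac{d}{d\xi}\|u(\xi+\varepsilon)-u(\xi)\|^2\leqslant-2\|a(\xi+\varepsilon)-a(\xi)\|^2$$

almost everywhere. Integrating and applying the Cauchy–Schwarz inequality, we get

$$\frac2{t'-t}\Big\|\int_t^{t'}\big(a(\xi+\varepsilon)-a(\xi)\big)d\xi\Big\|^2\leqslant\|u(t+\varepsilon)-u(t)\|^2-\|u(t'+\varepsilon)-u(t')\|^2.$$

Divide by $\varepsilon^2$ and let $\varepsilon\to0$, using the continuity of $a$ and Proposition 2.2(i). $\square$

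As in [13, 14, 15], the first-order bound will come from subgradient inequalities, and not from monotonicity alone. The analysis in [13] views the iterates as an inexact flow. We view the flow as an inexact run of the method, testing $f$ at the beginning of each step and $g$ at its end.

**Theorem 2.** *Let Assumption 2.1 hold and let $\{x_k\}$ be generated by Algorithm 1 with $\lambda_{\max}<2/L$. Put $\delta=\min\{1,2-\lambda_{\max}L\}$. Then for all $k\geqslant0$:*

$$\|x_k-u(t_k)\|^2\leqslant\frac1{4\delta}\sum_{i=0}^{k-1}\lambda_i^2\big(\sigma(t_i)^2-\sigma(t_{i+1})^2\big)\leqslant\frac{\lambda_{\max}^2s_0^2}{4\delta}.\tag{3.1}$$

*Proof.* Fix $k$, write $h=\lambda_k$, and shift time so that $[t_k,t_{k+1}]$ becomes $[0,h]$. Let $\bar a,\bar b$ be the means of $a,b$ over this interval. With $\hat a,\hat b$ from (2.1), put

$$A=\hat a-\bar a,\qquad B=\hat b-\bar b,\qquad w=x_k-u(0),\qquad w^+=x_{k+1}-u(h).$$

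Since $w^+=w-h(A+B)$,

$$\|w^+\|^2-\|w\|^2=-2h\langle A,w\rangle-2h\langle B,w^+\rangle+h^2\|A\|^2-h^2\|B\|^2.\tag{3.2}$$

For $t\in[0,h]$ define

$$
\begin{aligned}
D_f(t)&=f(u(0))-f(u(t))-\langle a(t),u(0)-u(t)\rangle=\int_0^t\langle a(\xi)-a(t),p(\xi)\rangle\,d\xi,\\
D_g(t)&=g(u(h))-g(u(t))-\langle b(t),u(h)-u(t)\rangle=\int_t^h\langle b(t)-b(\xi),p(\xi)\rangle\,d\xi.
\end{aligned}
$$

Adding (2.2) for the pairs $(x,y)=(x_k,u(0))$ and $(u(t),x_k)$ gives

$$\langle\hat a-a(t),w\rangle\geqslant-D_f(t)+\tfrac12\|\hat a-a(0)\|^2+\tfrac12\|\hat a-a(t)\|^2.$$

Adding the subgradient inequalities of $g$ for the pairs $(x_{k+1},u(h))$ and $(u(t),x_{k+1})$ gives

$$\langle\hat b-b(t),w^+\rangle\geqslant-D_g(t).$$

Integrate both over $[0,h]$ and substitute in (3.2). With $E=\int_0^h\|\hat a-a(t)\|^2dt$ we obtain

$$\|w^+\|^2-\|w\|^2\leqslant2\int_0^h(D_f+D_g)\,dt+h^2\|A\|^2-E-h\|\hat a-a(0)\|^2.\tag{3.3}$$

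For $t<t'$ write $\Delta a=a(t)-a(t')$ and $\Delta b=b(t)-b(t')$, so that $\Delta a+\Delta b=p(t)-p(t')$. With double integrals taken over $0<t<t'<h$,

$$
\begin{aligned}
2\int_0^h(D_f+D_g)\,dt&=\iint\big(2\langle\Delta a,p(t)\rangle+2\langle\Delta b,p(t')\rangle\big)\\
&=\iint\big(\sigma(t)^2-\sigma(t')^2+\|\Delta a\|^2-\|\Delta b\|^2\big).
\end{aligned}
$$

The variance identity gives $\iint\|\Delta a\|^2+h^2\|A\|^2=hE$. Put $\omega=\sigma(0)^2-\sigma(h)^2$. Using $\sigma\leqslant\sigma(0)$ on the first half of the interval and $\sigma\geqslant\sigma(h)$ on the second half,

$$\iint\big(\sigma(t)^2-\sigma(t')^2\big)=\int_0^h(h-2t)\,\sigma(t)^2dt\leqslant\frac{h^2}4\,\omega.$$

Thus (3.3) yields

$$\|w^+\|^2-\|w\|^2\leqslant\frac{h^2}4\,\omega+\int_0^h\Big((h-1)\|\hat a-a(t)\|^2-\|\hat a-a(0)\|^2\Big)dt.\tag{3.4}$$

*Case 1:* $h\leqslant1$. The integral in (3.4) is nonpositive.

*Case 2:* $1<h<2$. By convexity of the squared norm,

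$$\|\hat a-a(t)\|^2\leqslant\frac{\|\hat a-a(0)\|^2}{h-1}+\frac{\|a(0)-a(t)\|^2}{2-h}.$$

By Lemma 1, the integral in (3.4) is then at most $\frac{h-1}{2-h}\int_0^h\frac{t\omega}2\,dt=\frac{h-1}{2-h}\cdot\frac{h^2\omega}4$. Hence the right-hand side of (3.4) is at most $\frac{h^2\omega}{4(2-h)}$.

In both cases $\|w^+\|^2-\|w\|^2\leqslant h^2\omega/(4\delta)$. Summing over the steps proves (3.1). $\square$

The constant in Theorem 2 blows up as $\lambda_{\max}\to2/L$. At this step size the iterates may oscillate forever, and one might expect the oscillation to carry them gradually away from the flow. We show that it does not.

We use the run with constant step size $1/L$ as an intermediate reference. For $L=1$ put $y_0=x_0$ and

$$a_j=\nabla f(y_j),\qquad m_j=y_j-a_j,\qquad y_{j+1}=\operatorname{prox}_g(m_j),\qquad b_{j+1}=m_j-y_{j+1}.$$

Also put $b_0=p(0)-a_0$, $p_j=a_j+b_j$ and $v_j=a_j+b_{j+1}$. Then $b_j\in\partial g(y_j)$, and

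$$y_j-y_{j+1}=v_j,\qquad m_j-m_{j+1}=p_{j+1}.\tag{3.5}$$

For the rest of this section, $\mathcal O(X)$ denotes a number or vector whose norm is at most an *absolute* constant times $X$.

**Lemma 2.** *The sequence $\|p_j\|$ is nonincreasing. Fix $j\geqslant0$, let $J=\{j,\dots,j+4\}$, and put*

$$\Omega_j=\|p_j\|^2-\|p_{j+4}\|^2,\qquad P=\operatorname{conv}\{a_i+b_l:\ i,l\in J\}.$$

*Then for all $i,l\in J$ and $q,q'\in P$:*

(i) *the vectors $a_i-a_l$, $b_i-b_l$ and $q-q'$ are $\mathcal O(\sqrt{\Omega_j})$;*

(ii) *$\langle a_i-a_l,q\rangle$ and $\langle b_i-b_l,q\rangle$ are $\mathcal O(\Omega_j)$;*

(iii) *$\langle a_i-a_l,m_i-m_l\rangle$ and $\langle b_i-b_l,y_i-y_l\rangle$ are $\mathcal O(\Omega_j)$.*

*Proof.* Since $p_i=v_i+(b_i-b_{i+1})$ and $v_i=p_{i+1}+(a_i-a_{i+1})$,

$$\|p_i\|^2-\|p_{i+1}\|^2=\|a_i-a_{i+1}\|^2+\|b_i-b_{i+1}\|^2+2\langle a_i-a_{i+1},p_{i+1}\rangle+2\langle b_i-b_{i+1},v_i\rangle.$$

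By (3.5), cocoercivity and monotonicity, all four terms are nonnegative. Hence $\|p_i\|$ is nonincreasing, and for $j\leqslant i<j+4$ each term is at most $\Omega_j$.

The first two terms give (i). The last two give (ii) for $l=i+1$, with $q=p_{i+1}$ and $q=v_i$ respectively. By (i), passing to another $q\in P$ changes these products by $\mathcal O(\Omega_j)$. Summing over consecutive indices gives (ii) in general. Finally, by (3.5), both $m_i-m_l$ and $y_i-y_l$ are, up to sign, sums of at most four elements of $P$. So (iii) follows from (ii). $\square$

**Theorem 3.** *There is an absolute constant $C$ with the following property. If Assumption 2.1 holds and $\{x_k\}$ is generated by Algorithm 1 with $\lambda_{\max}\leqslant2/L$, then for all $k\geqslant0$:*

$$\|x_k-u(t_k)\|\leqslant C\lambda_{\max}s_0.$$

*Proof.* Theorem 2 covers $\lambda_{\max}\leqslant1$, so it suffices to prove $\|x_k-u(t_k)\|=\mathcal O(s_0)$. Let $z(t)$ be the piecewise linear curve with $z(j)=m_j$, write $z_k=z(t_k)$, and define

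$$U_k=\tfrac12\|x_k-z_k\|^2+g(x_k),\qquad V_k=U_k-M_g(z_k).$$

The function minimized in Definition 2.1 is $1$-strongly convex, so

$$V_k\geqslant\tfrac12\|x_k-\operatorname{prox}_g(z_k)\|^2.\tag{3.6}$$

*Step 1: an identity for one iteration.* Fix $k$ and put $h=\lambda_k$, $\theta=1-h/2\in[0,1)$, $j=\lfloor t_k\rfloor$ and $\Omega=\Omega_j$. Let $J$ and $P$ be as in Lemma 2. Let $\bar a,\bar b$ now be the means of $a_{\lceil t\rceil},b_{\lceil t\rceil}$ over $t\in[t_k,t_{k+1}]$. By (3.5), $z_{k+1}=z_k-hq$, where $q=\bar a+\bar b\in P$. With $\hat a,\hat b$ from (2.1), put

$$A=\hat a-\bar a,\qquad B=\hat b-\bar b,\qquad G=\hat a+\hat b=q+A+B,\qquad m=x_k-\hat a,$$

$$\bar x=\tfrac12(x_k+x_{k+1}),\qquad\bar z=\tfrac12(z_k+z_{k+1}),\qquad D=g(x_k)-g(x_{k+1})-h\langle\hat b,G\rangle\geqslant0.$$

Then

$$\frac{U_k-U_{k+1}}h=\langle A+B,\bar x-\bar z\rangle+\langle\hat b,G\rangle+\frac Dh.$$

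In the product with $A$ substitute $\bar x=m+\theta G-\hat b$, and use $\bar z-\theta q=z_k-q$. This gives

$$\frac{U_k-U_{k+1}}h=\langle A,m-\xi\rangle+\langle B,\bar x-\zeta\rangle+\theta\langle A,A+B\rangle+\|B\|^2+\langle\bar b,q\rangle+\frac Dh,\tag{3.7}$$

where $\xi=z_k-q$ and $\zeta=\bar z-q-\bar b$.

*Step 2: the first term of (3.7).* Write $\mathbf m(x)=x-\nabla f(x)$ and $\phi=f-\frac12\|\nabla f\|^2$. Inequality (2.2) is equivalent to

$$\phi(y)\geqslant\phi(x)+\langle\nabla f(x),\mathbf m(y)-\mathbf m(x)\rangle.$$

This expresses the standard fact that $f$ is itself a Moreau envelope. Add the inequality for the pairs $(x_k,y_l)$, $(y_l,y_i)$ and $(y_i,x_k)$, where $i,l\in J$. By Lemma 2(iii),

$$\langle\hat a-a_i,m-m_l\rangle\geqslant-\langle a_i-a_l,m_i-m_l\rangle\geqslant-\mathcal O(\Omega).$$

Averaging over $i$ and $l$ gives $\langle A,m-\xi'\rangle\geqslant-\mathcal O(\Omega)$ for every $\xi'\in\operatorname{conv}\{m_l:l\in J\}$.

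If $h\geqslant1$, then $\xi$ lies on the segment $[z_k,z_{k+1}]$, and we take $\xi'=\xi$. If $h<1$, we take $\xi'=z(t_k+1)$. Then $\xi'-\xi=\mathcal O(\sqrt\Omega)$ by Lemma 2(i), and $\theta>\frac12$. In both cases

$$\langle A,m-\xi\rangle\geqslant-\mathcal O(\Omega)-\theta\|A\|\,\mathcal O(\sqrt\Omega).\tag{3.8}$$

*Step 3: the second term of (3.7).* Convexity gives $g(\bar x)\leqslant g(x_{k+1})+\langle\hat b,\bar x-x_{k+1}\rangle+D/2$. Hence

$$g(y_l)\geqslant g(\bar x)+\langle\hat b,y_l-\bar x\rangle-D/2.$$

Adding the subgradient inequalities for the pairs $(y_l,y_i)$ and $(y_i,\bar x)$, we get

$$\langle\hat b-b_i,\bar x-y_l\rangle\geqslant-D/2-\langle b_i-b_l,y_i-y_l\rangle.$$

As before, $\langle B,\bar x-\zeta'\rangle\geqslant-D/2-\mathcal O(\Omega)$ for every $\zeta'\in\operatorname{conv}\{y_l:l\in J\}$.

Since $z_k=y_{j+1}+b_{j+1}-(t_k-j)p_{j+1}$, Lemma 2(i) gives

$$\zeta=y_{j+1}-\ell q+\mathcal O(\sqrt\Omega),\qquad \ell=t_k-j+1+h/2\in[1,3).$$

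Let $\zeta'$ be the point reached by following the polygon $y_{j+1},\dots,y_{j+4}$ for time $\ell$, at one edge per unit of time. Then $\zeta'=y_{j+1}-\ell q'$ with $q'\in P$, so $\zeta'-\zeta=\mathcal O(\sqrt\Omega)$. Therefore

$$\langle B,\bar x-\zeta\rangle\geqslant-D/2-\mathcal O(\Omega)-\|B\|\,\mathcal O(\sqrt\Omega).\tag{3.9}$$

We have $D/h\geqslant D/2$ and $\theta\langle A,A+B\rangle+\|B\|^2\geqslant\frac\theta2\|A\|^2+\frac12\|B\|^2$. Substituting (3.8) and (3.9) in (3.7) and completing the squares, we obtain

$$U_{k+1}\leqslant U_k-h\langle\bar b,q\rangle+\mathcal O(h\Omega).\tag{3.10}$$

*Step 4: the envelope.* Let $c=\nabla M_g(z_k)$. By convexity, $M_g(z_k)-M_g(z_{k+1})\leqslant h\langle c,q\rangle$. Since $\nabla M_g(m_j)=b_{j+1}$, cocoercivity gives

$$\|b_{j+1}-c\|^2\leqslant(t_k-j)\langle b_{j+1}-c,p_{j+1}\rangle.$$

As $0\leqslant t_k-j<1$, it follows that $\langle c-b_{j+1},p_{j+1}\rangle\leqslant-\|c-b_{j+1}\|^2$. Consequently

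$$\langle c-b_{j+1},q\rangle\leqslant\tfrac14\|q-p_{j+1}\|^2=\mathcal O(\Omega).$$

Also $\langle b_{j+1}-\bar b,q\rangle=\mathcal O(\Omega)$ by Lemma 2(ii). Together with (3.10), this proves

$$V_{k+1}\leqslant V_k+\mathcal O\big(\lambda_k\Omega_{\lfloor t_k\rfloor}\big).$$

*Step 5: summation.* For each $j$, the step sizes $\lambda_k$ with $\lfloor t_k\rfloor=j$ add up to at most $3$. Moreover, $\sum_j\Omega_j\leqslant4s_0^2$ and

$$V_0=\tfrac12\|v_0\|^2+g(y_0)-g(y_1)-\langle b_1,v_0\rangle\leqslant\tfrac12\|v_0\|^2+\langle p_0-v_0,v_0\rangle\leqslant\tfrac12s_0^2.$$

Hence $V_k=\mathcal O(s_0^2)$, and (3.6) gives $x_k-\operatorname{prox}_g(z_k)=\mathcal O(s_0)$. With $j=\lfloor t_k\rfloor$ we also have

$$\|\operatorname{prox}_g(z_k)-y_{j+1}\|\leqslant\|z_k-m_j\|\leqslant s_0,\qquad\|u(j+1)-u(t_k)\|\leqslant s_0.$$

Finally, $\|y_{j+1}-u(j+1)\|\leqslant s_0/2$ by Theorem 2. The triangle inequality completes the proof. $\square$

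When $\lambda_{\max}<2/L$, every run converges to a solution $x_\infty$ [5, Theorem 3.4]. Letting $k\to\infty$ in Theorems 2 and 3 gives

$$\|x_\infty-u_\infty\|\leqslant\min\Big\{C,\frac1{2\sqrt\delta}\Big\}\,\lambda_{\max}s_0.\tag{3.11}$$

For gradient descent with a constant step size at most $1/L$, this says that the solution found is within *half the length of the first step* of $u_\infty$, however far the method has to travel.

Theorem 3 also covers the implicit midpoint rule $x_{k+1}=2\operatorname{prox}_{\lambda\psi/2}(x_k)-x_k$, for any proper closed convex $\psi$ with a minimizer. This rule is gradient descent with step size $2/L$ on $f=LM_{\psi/L}$, where $L=2/\lambda$. Gradient descent on $f$ with step size $1/L$ is the proximal point method for $\psi$, so by Theorem 2 it stays close to the flows of both $f$ and $\psi$. The midpoint rule therefore follows the flow of $\psi$ for all time, with error at most $(C+\frac12)\lambda\operatorname{dist}(0,\partial\psi(x_0))$.

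## 4. STEP SIZE SELECTION

We first show how far an unfavorable selection can move the solution. Below, $x_\infty$ is the limit of the run with $\lambda_k=\lambda_{\max}$ for all $k$. In each example this limit exists and is a solution, and $s_0>0$.

**Theorem 4.** *Let $d=2$, $0<\lambda_{\min}<\lambda_{\max}$ and $\varepsilon>0$.*

(i) *Let $h=\lambda_{\max}L\leqslant2$, let $r\in(0,1)$ satisfy $r\geqslant1-h$, and put $\tau=1+\frac{r\ln r}{1-r}$. There is a problem with $g=0$ for which*

$$\|x_\infty-u_\infty\|\geqslant\Big(\frac{h-\tau}{h(1+r)}-\varepsilon\Big)\lambda_{\max}s_0.$$

(ii) *There is a problem with $f=0$ for which $\|x_\infty-u_\infty\|\geqslant(\frac12-\varepsilon)\lambda_{\max}s_0$. For this problem the same inequality holds with $u_\infty$ replaced by the limit of another run of Algorithm 1.*

*Proof.* We place the gradients on a semicircle. Let $e=(1,0)$, take a large even integer $N$, and define $\phi_n\in(0,\pi/2)$ by $\tan\phi_n=r^{N/2-n}$ for $0\leqslant n\leqslant N$. Put

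$$q_n=\cos\phi_n\,(\cos\phi_n,\sin\phi_n),\qquad q_{N+1}=0,\qquad\nu_n=\frac{q_n-q_{n+1}}{\|q_n-q_{n+1}\|}.$$

For $n<N$ we have $\nu_n=(\sin(\phi_n+\phi_{n+1}),-\cos(\phi_n+\phi_{n+1}))$. With $\alpha_n=\cos\phi_n\sin\phi_{n+1}$, this gives

$$\langle\nu_n,q_n\rangle=\alpha_n,\qquad\langle\nu_n,q_{n+1}\rangle=r\alpha_n,\qquad\langle\nu_n,e\rangle=(1+r)\alpha_n.\tag{4.1}$$

We also have

$$\langle\nu_n,q_l\rangle>0\ \ (l\leqslant n\leqslant N),\qquad\|e-q_n\|=\sin\phi_n,\qquad\langle\nu_N,e-q_N\rangle=0.\tag{4.2}$$

Both examples use the convex function

$$\psi(x)=\sum_{n=0}^N\|q_n-q_{n+1}\|\max\{0,H_n(x)\},\qquad H_n(x)=\langle\nu_n,x\rangle-c_n,$$

and the points

$$x_0=0,\qquad x_{k+1}=x_k-hq_n\quad\text{for }k_{n-1}\leqslant k<k_n,\ \ 0\leqslant n\leqslant N,\tag{4.3}$$

where $h=\lambda_{\max}$. The constants $c_n$ and the integers $0=k_{-1}<k_0<\dots<k_N$ are chosen below. A stretch of motion with velocity $-q_n$ is called *phase $n$*.

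(i) Let $f=M_\psi$, and put

$$T=\ln(1/r),\qquad\kappa=\frac{h-\tau}{1+r},\qquad S_n=hk_n-\kappa-\tau\quad(n<N).$$

Here $\kappa\geqslant0$, because $\tau\leqslant1-r\leqslant h$. For large gaps $k_n-k_{n-1}$, the intervals $[S_n,S_n+T]$ are disjoint and lie in $(0,hk_N)$. Define $q(t)$ on these *transitions* by

$$q(t)=q_n-\alpha_n\big(1-\exp(S_n-t)\big)\nu_n.$$

By (4.1), $q(t)$ runs from $q_n$ to $q_{n+1}$. Extend it continuously by constants to the rest of $[0,hk_N]$, and set

$$v(t)=\kappa(e-q_0)-\int_0^tq.$$

The integral of $q-q_{n+1}$ over the $n$-th transition is $\tau(q_n-q_{n+1})$. Outside the transitions, therefore, $v$ moves as if it switched velocity at the times $S_n+\tau=hk_n-\kappa$, which is $\kappa$ earlier than (4.3). Hence $v(hk)-x_k=\kappa(e-q_n)$ whenever both are in phase $n$, and

$$v(S_n)=x_{k_n}+\kappa e+\tau q_n.$$

For $n<N$, choose $c_n$ so that $H_n(v(S_n)-q_n)=0$. On the $n$-th transition $\langle\nu_n,q+q'\rangle=0$, so $H_n(v(t)-q(t))=0$ throughout it. By (4.1) and the choice of $\kappa$,

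$$H_n(x_{k_n-1}-q_n)=0,\qquad H_n(x_{k_n}-q_{n+1})=-(h-1+r)\alpha_n\leqslant0.\tag{4.4}$$

Choose $c_N$ so that $H_N(x_{k_N}-q_N)=0$. By (4.2), also $H_N(v(hk_N)-q_N)=0$. After time $hk_N$, continue $x_k$ and $v$ by gradient descent and gradient flow for the Moreau envelope of the last term of $\psi$ alone. Both move parallel to $\nu_N$, travel a distance of at most $2$, and converge to points where that gradient vanishes.

We claim that, for suitable gaps, $x_k$ and $v$ are a run and a flow for $f$. By the characterization of $\nabla M_\psi$ after Definition 2.1, it suffices to check the signs of the $H_n$ at the *shifted points*, obtained by subtracting the prescribed gradient from $x_k$ or $v(t)$. We need $H_n\geqslant0$ up to the end of phase $n$. For $n<N$ we also need $H_n=0$ on the $n$-th transition and $H_n\leqslant0$ afterwards.

- From the start of phase $n$ to the end of phase $n+1$, these conditions follow from the choice of $c_n$ and from (4.4), because $H_n$ decreases in both phases. For $n=N$ only phase $N$ is involved.
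- Up to phase $n$, the values $H_n(x_k)$ and $H_n(v(t))$ decrease by (4.2), and the shift changes $H_n$ by at most $1$. So $H_n\geqslant0$ at all earlier shifted points if $k_n-k_{n-1}$ is large enough.
- Phase $n+1$ lowers $H_n$ at the rate $r\alpha_n>0$. Afterwards the points travel at most $h(k_N-k_{n+1})$ plus a constant independent of the gaps. So $H_n\leqslant0$ at all later shifted points if $k_{n+1}-k_n$ is large enough in terms of $k_N-k_{n+1}$.

Choosing the gaps from the last to the first meets all these requirements and proves the claim.

At time $hk_N$ the two trajectories differ by $\kappa(e-q_N)$, which is orthogonal to their subsequent motion. Their limits are thus at least $\kappa\sin\phi_N$ apart. By Proposition 2.2(iii), the flow $u$ from $x_0$ stays within $\|v(0)\|=\kappa\sin\phi_0$ of $v$. Therefore

$$\|x_\infty-u_\infty\|\geqslant\kappa(\sin\phi_N-\sin\phi_0).\tag{4.5}$$

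The right-hand side tends to $\kappa$ as $N\to\infty$, while $s_0=\|q_0\|\leqslant1$. This proves (i).

(ii) Let $g=\psi$ and $\kappa=hr/(1+r)$. Let $v$ be the polygonal path that starts at $-\kappa(e-q_0)$ and, for $n<N$, switches its velocity from $-q_n$ to $-q_{n+1}$ at time $hk_n+\kappa$. Then $v(hk)-x_k=-\kappa(e-q_n)$ whenever both are in phase $n$, and the $n$-th corner of $v$ is $x_{k_n}-\kappa e$. Choose $c_n$ so that $H_n$ vanishes at this corner. By (4.1),

$$H_n(x_{k_n})=hr\alpha_n>0,\qquad H_n(x_{k_n+1})=0.$$

Choose $c_N$ so that $H_N(x_{k_N})=H_N(v(hk_N))=0$, which (4.2) allows, and let both trajectories stop at time $hk_N$.

Choose the gaps as in (i), now without shifts. Then $v$ is a flow for $\psi$, and $q_n\in\partial\psi(x_{k+1})$ for $k_{n-1}\leqslant k<k_n$. Both end points are minimizers. So (4.3) is a run of Algorithm 1, and (4.5) holds again.

If the gaps are large, the duration of each edge of $v$ is a sum of numbers from $[\lambda_{\min},\lambda_{\max}]$. With these step sizes, the run from $v(0)$ stays exactly on $v$, because $q_n$ is a subgradient on the whole closed $n$-th edge. By nonexpansivity, the run from $x_0$ with the same step sizes stays within $\kappa\sin\phi_0$ of it. Thus (4.5) also holds with the limit of this run in place of $u_\infty$. Taking $r$ close to $1$ and then $N$ large proves (ii). $\square$

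As $r\to1$ we have $\tau=\frac12(1-r)+\mathcal O((1-r)^2)$. Hence, for fixed $h$,

$$\frac{h-\tau}{h(1+r)}=\frac12+\frac{h-1}{4h}(1-r)+\mathcal O\big((1-r)^2\big).$$

This shows that $K(h)\geqslant\frac12$ on $(0,2]$, with strict inequality for $h>1$. The choice $r=\frac14$ gives $K(2)>0.58$. Part (ii) shows that narrowing the interval of step sizes does not help: two admissible runs can end almost $\frac12\lambda_{\max}s_0$ apart, however close $\lambda_{\min}$ is to $\lambda_{\max}$.

The next result completes the proof of (1.2).

**Theorem 5.** *Let $\lambda_{\max}>2/L$. There is a problem with $d=2$ and $g=0$ on which $\|x_\infty-u_\infty\|/s_0$ is unbounded over the initial points whose runs converge.*

*Proof.* Let $h=\lambda_{\max}>2$ and $\Phi(\varphi)=\arctan((h-1)\tan\varphi)$. Since $\Phi'(0)>1$, the function $\Phi(\varphi)-\varphi$ is strictly increasing on some small interval $[0,\varphi^*]$. Let $W$ be a closed convex wedge with apex $0$ and opening angle $\gamma=\Phi(\varphi^*)-\varphi^*$. Put $f=\frac12\operatorname{dist}(\cdot,W)^2$, which is convex and $1$-smooth.

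Consider a point outside $W$ at angle $\varphi\in(0,\varphi^*]$ from the nearer edge. A gradient step keeps its component along that edge and multiplies its normal component by $1-h$. Its norm is therefore multiplied by $(1+h(h-2)\sin^2\varphi)^{1/2}>1$. The new point lies in $W$ if $\Phi(\varphi)\leqslant\gamma$. Otherwise it lies beyond the other edge, at angle $\Phi(\varphi)-\gamma$.

Start with $\|x_0\|=1$ at an angle $\varphi_0\in(0,\varphi^*)$. Each step lowers the angle by at least $\gamma-(\Phi(\varphi_0)-\varphi_0)>0$, so the run stops in $W$ after finitely many steps. The map $\varphi\mapsto\Phi(\varphi)-\gamma$ is continuous and fixes $\varphi^*$. Hence the number of steps with angle at least $\varphi^*/2$ tends to infinity as $\varphi_0\to\varphi^*$, and so does $\|x_\infty\|$. The flow converges to the projection of $x_0$ on $W$, so $\|u_\infty\|\leqslant1$. Also $s_0\leqslant1$, and the claim follows. $\square$

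We now turn to a favorable selection. The adaptive rule of [12], which is Algorithm 3 in [11], uses constants $0<\mu_1<\mu_0<1$ and positive numbers $\eta_k$ with finite sum $\eta^*$. With $L_k=\|\nabla f(x_{k+1})-\nabla f(x_k)\|/\|x_{k+1}-x_k\|$ and $0/0=0$, it sets

$$\lambda_{k+1}=\begin{cases}\mu_1/L_k&\text{if }\lambda_kL_k>\mu_0,\\ \lambda_k+\min\{\lambda_k,1\}\,\eta_k&\text{otherwise.}\end{cases}\tag{4.6}$$

By [11, Lemma 2], these step sizes lie in $[\min\{\lambda_0,\mu_1/L\},\ \lambda_0+\eta^*]$. So (3.11) applies whenever $\lambda_0+\eta^*<2/L$. The weighted sum in (3.1) says more, because the step sizes grow only gradually.

**Theorem 6.** *Under the assumptions of Theorem 2, suppose that $\lambda_{k+1}\leqslant(1+\eta)\lambda_k$ for all $k$ and some $\eta\geqslant0$. Then for all $k\geqslant0$:*

$$\|x_k-u(t_k)\|\leqslant\frac{\lambda_0s_0+\eta\|x_0-x^*\|}{2\sqrt\delta}.$$

*In particular, this holds for rule (4.6) with $\eta=\sup_k\eta_k$, provided that $\lambda_{\max}=\lambda_0+\eta^*<2/L$.*

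*Proof.* By induction, $\lambda_i\leqslant\lambda_0+\eta t_i$. Put $\omega_i=\sigma(t_i)^2-\sigma(t_{i+1})^2\geqslant0$. Theorem 2 and Minkowski's inequality give

$$2\sqrt\delta\,\|x_k-u(t_k)\|\leqslant\lambda_0s_0+\eta\Big(\sum_{i<k}t_i^2\omega_i\Big)^{1/2}.$$

Summation by parts and Proposition 2.2(ii) yield

$$\sum_{i<k}t_i^2\omega_i\leqslant\sum_{i=1}^{k-1}(t_i^2-t_{i-1}^2)\sigma(t_i)^2\leqslant2\int_0^{t_k}t\,\sigma(t)^2dt\leqslant2\int_0^{t_k}\big(F(u(t))-F(x^*)\big)dt.$$

The last expression is at most $\|x_0-x^*\|^2$, since $\frac d{dt}\|u-x^*\|^2\leqslant-2(F(u)-F(x^*))$.

In rule (4.6), the first case decreases the step size and the second multiplies it by at most $1+\eta_k$. So the growth condition holds. $\square$

For example, let $g=0$ and $0<\varepsilon<1$, and take $\lambda_k=\min\{\varepsilon(1+\varepsilon)^k,1\}/L$. Since $s_0\leqslant L\|x_0-x^*\|$, the iterates stay within $\varepsilon\|x_0-x^*\|$ of the flow for all time. Yet all but $\lceil\ln(1/\varepsilon)/\ln(1+\varepsilon)\rceil$ of the steps have the full size $1/L$.

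## 5. CONCLUSIONS

The freedom to select step sizes has a limited effect on which solution the proximal gradient method finds. For $\lambda_{\max}\leqslant1/L$, every attainable solution lies within $\frac12\lambda_{\max}s_0$ of the limit of the flow. Neither the constant nor the range of step sizes in this statement can be improved. A bound of the same order holds up to and including $2/L$, and none holds beyond. The bounds do not depend on the dimension, the number of iterations or $\lambda_{\min}$, and they can be made arbitrarily small by starting with a small step size and increasing it slowly.

Two constants remain undetermined. We have bounded $K(h)$ for $1<h\leqslant2$ but have not found its exact value. For $\lambda_{\max}\leqslant1/L$, the largest possible distance between the limits of two runs lies between $\frac12\lambda_{\max}s_0$ and $\lambda_{\max}s_0$, and we do not know whether the lower value is the true one.

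## REFERENCES

[1] L. Ambrosio, N. Gigli, G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd edition, Birkhäuser, Basel, 2008.

[2] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, Cham, 2017.

[3] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[4] R. E. Bruck, *Asymptotic convergence of nonlinear contraction semigroups in Hilbert space*, Journal of Functional Analysis, vol. 18, pp. 15–26, 1975.

[5] P. L. Combettes, V. R. Wajs, *Signal recovery by proximal forward-backward splitting*, Multiscale Modeling and Simulation, vol. 4, no. 4, pp. 1168–1200, 2005.

[6] A. Contreras, J. Peypouquet, *Forward-backward approximation of nonlinear semigroups in finite and infinite horizon*, Communications on Pure and Applied Analysis, vol. 20, no. 5, pp. 1893–1906, 2021.

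[7] O. Elkabetz, N. Cohen, *Continuous vs. discrete optimization of deep neural networks*, Advances in Neural Information Processing Systems, vol. 34, 2021.

[8] E. Hansen, T. Stillfjord, *Convergence of the implicit-explicit Euler scheme applied to perturbed dissipative evolution equations*, Mathematics of Computation, vol. 82, pp. 1975–1985, 2013.

[9] Y. Kobayashi, *Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups*, Journal of the Mathematical Society of Japan, vol. 27, no. 4, pp. 640–665, 1975.

[10] Y. Nesterov, *Lectures on Convex Optimization*, 2nd edition, Springer, Cham, 2018.

[11] F. Nikolovski, I. Stojkovska, *On the convergence of the proximal gradient method with variable step sizes*, Matematički Bilten, vol. 49, no. 1, pp. 1–15, 2025.

[12] F. Nikolovski, I. Stojkovska, K. Hadzi-Velkova Saneva, Z. Hadzi-Velkov, *Gradient descent methods for regularized optimization*, arXiv:2412.20115, 2024.

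[13] R. H. Nochetto, G. Savaré, C. Verdi, *A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations*, Communications on Pure and Applied Mathematics, vol. 53, no. 5, pp. 525–589, 2000.

[14] J. Rulla, *Error analysis for implicit approximations to solutions to Cauchy problems*, SIAM Journal on Numerical Analysis, vol. 33, no. 1, pp. 68–87, 1996.

[15] G. Savaré, *Weak solutions and maximal regularity for abstract evolution inequalities*, Advances in Mathematical Sciences and Applications, vol. 6, pp. 377–418, 1996.
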